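\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\ER}{Erd\H{o}s-R\'enyi }
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}^*}
\newcommand{\Ps}{\mathbb{P}^*}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\LL}{\pmb{\mathcal{L}}}

\begin{document}

\begin{center}
{\LARGE\bf Extended states across the spectrum\\[2mm] of normalized graph Laplacians\\[2mm] at large mean degree or without leaves}
\end{center}
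\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Eigenvectors of sparse random matrices are usually expected to be extended in the middle of the spectrum and localized in its tails. We show that the normalized graph Laplacian can behave differently. Consider the infinite tree that describes locally the giant component of an \ER graph whose mean degree $c$ is fixed and exceeds an absolute constant. We prove that its absolutely continuous spectrum is the entire interval $[0,2]$, although the main band has width only $\sim 1/\sqrt c$. The singular spectrum is confined to a nonrandom set of Lebesgue measure zero.

The same holds, with no weak-disorder assumption, for the tree associated with any nonconstant degree distribution with minimal degree $d_0\ge2$ and finite third moment. The interval is then $|\lambda-1|\le 2\sqrt{d_0-1}/d_0$. This covers the 2-core of the \ER graph for every $c>1$. In both settings, every window in the interval contains a positive fraction of eigenvectors of the finite graph whose entries are all small.
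\end{abstract}

\section{Introduction}

Random walks on sparse graphs are among the simplest models of transport in a disordered medium. For a graph with adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$, the relaxation modes of the simple random walk are governed by the {\it normalized graph Laplacian}
\begin{equation}
\LL=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},
\end{equation}
where $\mathbf D^{-1/2}$ is set to zero at isolated vertices. Its spectrum lies in $[0,2]$.

For \ER graphs of fixed mean degree $c$, Akara-pipattana and Evnin \cite{AE} expressed the eigenvalue density $p_{\mathcal L}(\lambda)$ through a nonlinear integral equation evaluated at real $\lambda$, which they later solved numerically \cite{AE2}. At large $c$, one finds a semicircle of radius about $2/\sqrt c$ around $\lambda=1$; see \cite{CCZ} for a rigorous limit theorem. At any finite $c$, however, rare regions of the graph spread the spectrum over all of $[0,2]$. These tails are invisible in the $1/c$ expansion, and our question is what kind of states they contain.

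The customary answer would be that tail states are localized and separated from the band by a {\it mobility edge} \cite{ATA}. This is what one sees numerically for ordinary (unnormalized) Laplacians \cite{Kuhn,MNB}, and it has been proved for the Anderson model with suitable unbounded potentials on regular trees of large degree \cite{AL}. On the other hand, Aizenman and Warzel \cite{AW,AW2} discovered that resonances on a tree can delocalize even very thin tails, and in particular that weak bounded potentials with a regular distribution have extended states at the spectral edges.

When the disorder comes from the graph itself, the existing proofs of extended states are perturbative. Keller \cite{Keller} and Bordenave \cite{Bordenave} treat random trees close to a deterministic one. Arras and Bordenave \cite{AB} require the degrees to have small relative fluctuations. For the adjacency operator of Poisson trees of large mean degree, they obtain absolutely continuous spectrum on a large subset of the main band. More recently, Bordiga, Cipolloni and Salvi \cite{BCS} showed that the {\it averaged} adjacency spectral measure of a supercritical tree has an absolutely continuous part, and identified its support. Such a density need not come from extended states: Becker and Oltman \cite{BO} showed that slightly supercritical percolation clusters on regular trees have no absolutely continuous spectrum.

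Our aim is to settle the question for the normalized Laplacian in two situations. A sparse random graph with degree distribution $(P_d)$ is described locally by the unimodular Galton-Watson tree $\TT$ \cite{Hofstad}. Its root $o$ has $d$ neighbors with probability $P_d$, and every other vertex independently has $k$ children with probability $p_k=(k+1)P_{k+1}/\sum_d dP_d$. We assume one of the following.
\begin{itemize}
\item[(P)] $(P_d)$ is Poisson with mean $c\ge c_0$, where $c_0$ is a sufficiently large absolute constant. In this case we put $d_0=2$.
\item[(L)] $P_0=P_1=0$, the degree is not constant, and $\sum_d d^3P_d<\infty$. In this case $d_0$ is the smallest degree with $P_{d_0}>0$.
\end{itemize}
Let $r=2\sqrt{d_0-1}/d_0$ and $\Sigma=[1-r,1+r]$. Thus $\Sigma=[0,2]$ in case (P). Let $\mu_v$ be the spectral measure of $\LL$ on $\ell^2(\TT)$ at the basis vector $\ee_v$.

\begin{theorem}\label{main}
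Assume {\rm (P)} or {\rm (L)}.
\begin{itemize}
\item[(a)] Almost surely on the event that $\TT$ is infinite, the spectrum of $\LL$ is $\Sigma$, and for every vertex $v$ the absolutely continuous part of $\mu_v$ has a strictly positive density almost everywhere on $\Sigma$.
\item[(b)] There is a nonrandom set $\ZZ$ of Lebesgue measure zero that almost surely carries the singular part of every $\mu_v$.
\end{itemize}
\end{theorem}

In this sense, there is no mobility edge. The set $\ZZ$ cannot be omitted. In case (P), two identical finite branches attached to the same vertex support eigenvectors, and the resulting eigenvalues are dense in $[0,2]$. In case (L), the degrees may fluctuate arbitrarily strongly, or the tree may consist almost entirely of long paths. The 2-core of an \ER graph falls under (L), with $\Sigma=[0,2]$, for every $c>1$.

Write $p_{\mathcal L}$ for the density of the absolutely continuous part of the limiting eigenvalue distribution $\EE\mu_o$. The theorem implies that all of this density is due to extended states.

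\begin{corollary}\label{cor}
Assume {\rm (P)} or {\rm (L)}. Then $p_{\mathcal L}=\EE\,[d\mu_o^{\rm ac}/d\lambda]>0$ almost everywhere on $\Sigma$. Let $G_N$ be finite random graphs which, seen from a uniformly chosen vertex, converge locally in law to $\TT$. Let $(\lambda_k,\phi_k)$ be any orthonormal eigenbasis of the normalized Laplacian of $G_N$. For every open interval $J$ and every $\epsilon>0$,
\begin{equation}
\liminf_{N\to\infty}\EE\,\frac{\#\{k:\lambda_k\in J,\ \|\phi_k\|_\infty\le\epsilon\}}{|G_N|}\ \ge\ \int_Jp_{\mathcal L}(\lambda)\,d\lambda .
\end{equation}
\end{corollary}

The reason for this behavior is the row constraint of the random walk, which ties the diagonal term of the eigenvalue equation to the degree. Along a branch of the tree, that equation becomes a harmonic oscillator whose frequency does not depend on the degrees, and branching acts on it as pure friction. This produces exponentially decaying solutions with prescribed initial data. We show that such solutions are incompatible with a real Green function.

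Section~\ref{method} develops this criterion. It borrows the resonance mechanism of \cite{AW}, and uses a Fourier decay theorem of Li \cite{Li} in the same way as \cite{BCS}. Section~\ref{leafless} applies it to graphs without leaves. Section~\ref{poisson} treats \ER graphs, where finite branches disrupt the oscillator and the solution has to be steered around them. Part (b) and the corollary are proved in section~\ref{singular}.

\section{The cavity equation at real energies}\label{method}

\subsection{Resolvents and transfer matrices}

It is convenient to work with $\HH=\mathbf I-\LL$ and the energy $E=1-\lambda$. Until section~\ref{finite}, spectral measures are expressed in this variable. Let $k_0=d_0-1$, which is the smallest positive $k$ with $p_k>0$.

We first note that $\|\HH\|\le r$. For a child $u$ of $v$, use $2|f(v)f(u)|\le f(v)^2/\sqrt{k_0}+\sqrt{k_0}f(u)^2$ and sum over the edges. A nonroot vertex with $k$ children receives the coefficient $(k+k_0)/\sqrt{k_0}\le r(k+1)$, and the root receives $d_o/\sqrt{k_0}\le rd_o$. Hence $|\langle f,\mathbf Af\rangle|\le r\langle f,\mathbf Df\rangle$, and the spectrum of $\LL$ is contained in $\Sigma$.

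The branches at the root of $\TT$ are independent copies of a {\it planted} tree $T$. This is a Galton-Watson tree with offspring law $(p_k)$, whose root, also called $o$, is given an extra parent. We denote the parent of $v$ by $\bar v$, its degree (the parent included) by $d_v$, and its tree of descendants by $T_v$. Let $\HH_v$ be the matrix $(d_xd_y)^{-1/2}A_{xy}$ restricted to $T_v$. For $z=E-i\eta$ with $\eta>0$, put $g_v(z)=d_v^{-1}\langle \ee_v,(z-\HH_v)^{-1}\ee_v\rangle$. The Schur complement formula gives the cavity equation
\begin{equation}\label{cavity}
\frac1{g_v}=zd_v-\sum_{u:\,\bar u=v}g_u,\qquad
\Im g_v=|g_v|^2\Big(\eta d_v+\sum_{u:\,\bar u=v}\Im g_u\Big).
\end{equation}
In case (P), the integral equation of \cite{AE} is this recursion written for characteristic functions. Since trees are bipartite, $\Im g_v(E-i\eta)$ is even in $E$, and it suffices to consider $E>0$.

We use the standard facts about the Stieltjes transform $g$ of a measure of mass at most one \cite[Appendix B]{AWbook}. The boundary value $g(E)=g(E-i0)$ exists almost everywhere and satisfies $\int_{-1}^1|g(E)|^sdE\le C_s$ for $0<s<1$. The density of the absolutely continuous part is $\pi^{-1}\Im g(E)$. The singular part is carried by the null set on which $\Im g(E-i\eta)\to\infty$.

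Call $E\in(0,r)$ {\it regular} if it is transcendental, $g_o(E)$ exists almost surely, and $\EE|g_o(E)|^s<\infty$ for all $0<s<1$. By Fubini's theorem, almost every $E\in(0,r)$ is regular. At a regular energy, (\ref{cavity}) holds with $\eta=0$ and all $g_v$ are finite and nonzero. On a finite tree, $g$ is a rational function with rational coefficients, so $g(E)$ is real.

A vertex $v$ {\it survives} if $T_v$ is infinite. Write $\Ps$ and $\Es$ for conditioning on the survival of $o$. A surviving vertex $v$ has $K_v\ge1$ surviving children. The finite trees at its other children will be called {\it bushes}. Given $K_o$ and the bushes at $o$, the surviving subtrees are independent with law $\Ps$ \cite[Chapter 5]{LP}. We have
\[
m:=\Es K_o>1,\qquad \Es K_o^2<\infty,\qquad \pi_1:=\Ps(K_o=1)<1 .
\]
In case (P), let $q$ be the extinction probability. Then $K_o$ is Poisson with mean $c(1-q)$, conditioned to be positive. Independently, the number of bushes at $o$ is Poisson with mean $cq$, and the bushes are independent Galton-Watson trees with this same offspring law. In particular $\pi_1=cq$. We take $c_0$ so large that $q\le2e^{-c}$ and $3\pi_1<1$.

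By (\ref{cavity}), the number $t=\Ps(\Im g_o(E)=0)$ satisfies $t=\Es t^{K_o}$, so it is $0$ or $1$. We call a regular energy {\it extended} if $t=0$ and {\it nonextended} if $t=1$. Theorem~\ref{main}(a) reduces to the following claim:
\begin{equation}\label{goal}
\text{every regular energy is extended.}
\end{equation}
Indeed, the density at the root of $\TT$ is $\pi^{-1}d_o\Im\,(Ed_o-\sum_ug_u(E))^{-1}$. By (\ref{goal}) and Fubini's theorem, it is almost surely positive almost everywhere on $[-r,r]$ when $\TT$ is infinite. An almost sure property of the root of a unimodular graph holds almost surely at every vertex \cite[Lemma 2.3]{AldousLyons}.

A {\it solution} will mean a function $f$ on $T\cup\{\bar o\}$ such that
\begin{equation}\label{eigen}
f(\bar v)+\sum_{u:\,\bar u=v}f(u)=E\,d_vf(v)\qquad\text{for all }v\in T.
\end{equation}
Its {\it data} at $v$ are the column vector $F_v=(f(\bar v),f(v))$. The cavity equation provides one solution, defined by $\psi(\bar o)=1$ and $\psi(v)=g_v\psi(\bar v)$. For a child $u$ of $v$, its data satisfy
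\begin{equation}\label{transfer}
\Psi_v=M(V_u)\Psi_u,\qquad M(V)=\begin{pmatrix}V&-1\\1&0\end{pmatrix},\qquad V_u=Ed_v-\sum_{w\ne u:\ \bar w=v}g_w .
\end{equation}
The notation $\|\cdot\|$ stands for the Euclidean norm and its operator norm. We have $|V|\le\|M(V)\|\le1+|V|$, and $\|Q^{-1}\|=\|Q\|\ge1$ when $\det Q=1$. The definition of $\Psi$ also makes sense at $z=E-i\eta$. For $\eta\ge0$, the second identity in (\ref{cavity}) gives
\begin{equation}\label{current}
\|\Psi_o\|^2\,y_o\ge\|\Psi_u\|^2\,y_u\quad\text{for all }u\in T,\qquad\text{where } y_v=\frac{\Im g_v}{1+|g_v|^2}.
\end{equation}

Let $\mm$ be the intensity measure of the points $V_u$, where $u$ runs over the surviving children of $o$ under $\Ps$. Its mass is $m$. Write $\mm=\mm_1+\mm_2$ for the contributions of $K_o=1$ and $K_o\ge2$. Regularity of $E$ and $\sum_k k^2p_k<\infty$ give
\begin{equation}\label{moment}
\int\|M(V)\|^s\,d\mm<\infty,\qquad 0<s<1.
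\end{equation}
The variable $V_u$ does not involve $T_u$. If $u_1,\dots,u_n=u$ is the path to a surviving vertex at depth $n$, induction on $n$ therefore gives, for $\varphi\ge0$,
\begin{equation}\label{many}
\Es\sum_{u}\varphi(V_{u_1},\dots,V_{u_n},T_u)=\int\Es\varphi(V_1,\dots,V_n,T)\,d\mm^{\otimes n}.
\end{equation}
One may also prescribe, for each step, whether it leaves a vertex with $K=1$ or $K\ge2$. The corresponding factor $\mm$ is then replaced by $\mm_1$ or $\mm_2$. We abbreviate $M_i=M(V_i)$. In this section, positive constants $C$ and $\kappa$ may depend on $E$.

\subsection{Smoothness of real solutions}

The disorder is discrete, but a real solution of the cavity equation generates its own continuous randomness. The following lemma adapts the argument of \cite[section 4]{BCS}.

We identify $x\in\R\cup\{\infty\}$ with the line through $(1,x)$, so that $M(V)$ acts by $x\mapsto1/(V-x)$. We need this case of \cite[Theorem 1.5]{Li}. {\it Suppose a probability measure on $SL_2(\R)$ has a finite moment of $\|\cdot\|^s$ for some $s>0$, and its support generates a Zariski dense subgroup. Let $\nu$ be its stationary measure on the projective line. Then for every $\chi\in C_c^\infty(\R)$, the Fourier transform of $\chi\nu$ is $O(|\xi|^{-\delta})$ for some $\delta>0$.}

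\begin{lemma}\label{smooth}
Let $E$ be nonextended, and let $\nu$ be the law of $g_o(E)$ under $\Ps$. Then $\nu$ and $\mm_2$ are absolutely continuous. On each bounded interval, $\mm$ dominates a positive multiple of Lebesgue measure.
\end{lemma}

\begin{proof}
Put $\Phi_k(x)=1/(E(k+1)-x)$. If $k\ge1$ and $p_k>0$, the root may have exactly $k$ children, all surviving. Hence
\begin{equation}\label{dominate}
\nu\ge\kappa_k\,(\Phi_k)_*\nu^{*k},\qquad\kappa_k>0.
\end{equation}
The map $\Gamma(x)=\Phi_{k_0}(k_0x)$ is represented in $SL_2(\R)$ by a matrix with transcendental trace $2E/r\in(0,2)$. It is thus conjugate to an irrational rotation. It has no fixed point, so $\nu$ is not a point mass.

Let $u$ be the first surviving child of $o$. By (\ref{transfer}), $\nu$ is stationary for the random matrix $M(V_u)$, which has a finite moment by (\ref{moment}). The variable $V_u$ is not constant, since it contains an independent summand with law $\nu$ when $K_o\ge2$. For $V\neq V'$, the matrices $M(V)M(V')^{-1}$ and $M(V')^{-1}M(V)$ are nontrivial upper and lower unipotent matrices. They generate a Zariski dense subgroup, and Li's theorem applies. In particular, $\nu$ has no atoms.

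Call a nonzero positive measure $\zeta\le C\nu$ with compact support in $\R$ a {\it piece}. Choose a piece $\zeta_0=\chi\nu$, which lies in the Sobolev space $H^{-1}$, and choose $k\ge2$ with $p_k>0$. If $\zeta\in H^t$ is a piece, then $\zeta*\zeta_0^{*(k-1)}$ lies in $H^{t+\delta}$ and has no atoms. Remove a small neighborhood of the pole of $\Phi_k$ with a smooth cutoff, and push the remainder forward by $\Phi_k$. Both operations preserve the Sobolev class, and the result is a piece by (\ref{dominate}). After finitely many steps, we obtain a piece with a continuous density.

The mass $t$ of the singular part of $\nu$ is therefore less than one. A convolution is absolutely continuous if one factor is, so (\ref{cavity}) gives $t\le\Es t^{K_o}$. This forces $t=0$. When $K_o\ge2$, each $V_u$ contains an independent summand with law $\nu$, so $\mm_2$ is absolutely continuous too.

Let $\mathcal O$ be the open set of points of the projective line near which $\nu$ dominates a positive multiple of the uniform measure. It is nonempty, so finitely many forward images $\Gamma^j\mathcal O$ cover the projective line. By (\ref{dominate}), $\Gamma(\mathcal O\setminus\{\infty\})\subset\mathcal O$. Hence $\mathcal O$ misses at most finitely many points, all of the form $\Gamma^j\infty$. If $k_0=1$, then $\Gamma\mathcal O\subset\mathcal O$ and no point is missed; in this case choose $k\ge2$ with $p_k>0$. If $k_0\ge2$, choose $k\ge3$ with $p_k>0$. Either way, every real number is a sum of $k-1$ points of $\mathcal O\cap\R$. The density of $\nu^{*(k-1)}$ is thus locally bounded below on $\R$, and the claim about $\mm$ follows.
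\end{proof}

\subsection{The stability bound}

A real boundary value must be stable under the addition of a small imaginary part \cite{ATA}. We turn this into an inequality for transfer matrices. The comparison of quantiles in the first step is an idea of \cite{AW}.

\begin{lemma}\label{stable}
If $E$ is nonextended, then $a_n:=\int\|M_1\cdots M_n\|^{-1}d\mm^{\otimes n}\le1$ for every $n$.
\end{lemma}

\begin{proof}
{\it Step 1.} We show that there is no $n$ such that
\begin{equation}\label{amplify}
\mm^{\otimes n}\{\|M_1\cdots M_nw\|<1/2\}\ge2\qquad\text{for all unit vectors }w\in\R^2.
\end{equation}
Suppose there is. Let $Z_n$ count the surviving vertices at depth $n$, and let $\delta=1/(2\Es Z_n^2)$. Evaluate $y_v>0$ at $z=E-i\eta$. Since $\Ps$ has no atoms, we can choose $t>0$ and a set $\mathcal A$ of trees, both depending on $\eta$, with
\[
\{y_o>t\}\subset\mathcal A\subset\{y_o\ge t\},\qquad\Ps(\mathcal A)=\delta .
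\]
Let $X$ count the surviving $u$ at depth $n$ for which $T_u\in\mathcal A$ and $\|\Psi_u(E)\|>2\|\Psi_o(E)\|$. By (\ref{many}) and (\ref{amplify}), $\Es X\ge2\delta$. Independence of the subtrees gives $\Es X(X-1)\le\delta^2\Es Z_n^2\le\delta$. Hence
\[
\Ps(X\ge1)\ge\Es X-\tfrac12\Es X(X-1)\ge3\delta/2 .
\]
With probability tending to one as $\eta\to0$, every $u$ at depth $n$ with $\|\Psi_u(E)\|>2\|\Psi_o(E)\|$ also has $\|\Psi_u(z)\|>\|\Psi_o(z)\|$. On this event, $X\ge1$ implies $y_o>t$ by (\ref{current}). We obtain $\delta\ge3\delta/2-o(1)$, a contradiction.

{\it Step 2.} Restrict $\mm^{\otimes3}$ to $[-5,5]^3$, where $\|M_1M_2M_3\|\le B:=6^3$. We claim that the distribution of the direction of $M_1M_2M_3w$ dominates a fixed positive multiple of the uniform measure, for all $w\ne0$. By Lemma~\ref{smooth}, we may replace $\mm$ by Lebesgue measure.

Start from any $x$. The values $V$ with $|V-x|\ge1$ have measure at least $8$ and send $x$ into $[-1,1]$. From $x\in[-1,1]$, the variable $V-x$ covers $[-4,4]$. After the second step, we therefore dominate a multiple of the uniform measure on $\{|x|\ge1/4\}$. In the third step, the part of this measure in $[-1,1]$ covers $\{|x|\ge1/4\}$ again. Also, each $V\in[-1,1]$ maps $\{|x|\ge3\}$ over $\{|x|\le1/4\}$ with bounded distortion. This proves the claim.

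{\it Step 3.} We have $a_{n+n'}\ge a_na_{n'}$, so if the lemma fails, $(a_n)$ is unbounded. For any $Q\in SL_2(\R)$, the inequality $\|M(V)Q\|>4B$ holds on a unit interval of values $V\in[0,32B^2+1]$. Take $[0,1]$ if $\|Q\|>8B$, and $(32B^2,32B^2+1]$ otherwise. By Lemma~\ref{smooth}, with $Q=M_1\cdots M_{n+1}$,
\[
\int\|Q\|^{-1}\,\mathbf 1\{\|Q\|>4B\}\,d\mm^{\otimes(n+1)}\ge\kappa a_n .
\]
If $\|Q\|>4B$, every unit vector $w'$ within the angle $1/(4B\|Q\|)$ of the most contracted direction satisfies $\|Qw'\|<1/(2B)$. Append three matrices on the right and use Step 2. The measure in (\ref{amplify}), with $n+4$ in place of $n$, is then at least $\kappa'a_n$, with $\kappa'>0$ independent of $n$ and $w$. This contradicts Step 1.
\end{proof}

\subsection{Decaying solutions and the Wronskian}

A surviving vertex with $K\ge2$ will be called a {\it fork}. For surviving $v$, let $v^*$ be the first fork at or below $v$. The {\it segment} of $v$ consists of the path from $v$ to $v^*$, endpoints included, and all bushes attached to it. The {\it successors} of $v$ are the surviving children of $v^*$. Put $\Pi_0=\{o\}$, and let $\Pi_{j+1}$ consist of the successors of the vertices in $\Pi_j$.

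A segment is {\it tame} if $|V_u|\le2$ for every step $\bar u\to u$ of the path from $v$ to $v^*$. In case (L), all these $V_u$ equal $2E$, so every segment is tame. Let $\Pi_j'$ consist of the vertices of $\Pi_j$ for which all $j$ preceding segments are tame. For $0<\theta<1$, a real solution $f$ is {\it $\theta$-decaying} if
\begin{equation}
\sup_j\ \theta^{-j}\max_{u\in\Pi_j}\|F_u\|<\infty,\qquad F_u=0\ \text{ for all $j$ and } u\in\Pi_j\setminus\Pi_j' .
\end{equation}
The rate $\theta$ may be arbitrarily close to $1$, so $f$ need not be square-summable.

\begin{proposition}\label{criterion}
Let $E$ be regular. Suppose there are nonrandom $\theta<1$ and $F\neq0$ such that, with positive $\Ps$-probability, there is a $\theta$-decaying solution with $F_o=F$. Then $E$ is extended.
\end{proposition}

\begin{proof}
Suppose $E$ is nonextended. We shall prove that
\begin{equation}\label{l1}
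\theta^{2j}\sum_{u\in\Pi'_{2j}}\|\Psi_u\|\longrightarrow0\qquad\text{almost surely.}
\end{equation}
This gives a contradiction as follows. By (\ref{eigen}), the Wronskian $W_v=\det(\Psi_v,F_v)$ satisfies $W_v=\sum_{u:\,\bar u=v}W_u$. It therefore vanishes on bushes, and $W_o=\sum_{u\in\Pi_{2j}}W_u$. For a $\theta$-decaying solution, (\ref{l1}) implies $W_o=0$. Then $(1,g_o)$ is parallel to $F$, which has probability zero by Lemma~\ref{smooth}.

To prove (\ref{l1}), divide each path to $\Pi'_{2j}$ into $j$ blocks of two segments. The transfer matrix of a block is
\[
Q=U\,M(V)\,U'M(V'),
\]
where $V,V'$ belong to the steps out of the forks, and $U,U'$ are the products along the two paths. The intensity measure of a block is
\[
\bb=\mathfrak c\otimes\mm_2\otimes\mathfrak c\otimes\mm_2,\qquad\mathfrak c=\sum_{\ell\ge0}\big(\mm_1|_{[-2,2]}\big)^{\otimes\ell}.
\]
The measure $\mathfrak c$ is finite. It is purely atomic, since there are countably many bushes. Moreover, $\int\|U\|\,d\mathfrak c<\infty$. In case (L), this holds because the powers of the elliptic matrix $M(2E)$ are bounded. In case (P), it holds because $3\pi_1<1$. With (\ref{moment}), we get $\int\|Q\|^sd\bb<\infty$ for $0<s<1$.

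We first bound $\alpha_j:=\int\|Q_1\cdots Q_j\|^{-s}d\bb^{\otimes j}$. The length of a block has an exponential moment under $\bb$. There is thus an integer $L$ such that, for every $j$, the sequences of $j$ blocks of total length above $Lj$ have mass at most one. The sequences of total length $n$ correspond to some of the terms in the expansion of $(\mm_1+\mm_2)^{\otimes n}$, each used at most once. By H\"older's inequality and Lemma~\ref{stable}, they contribute at most $a_n^sm^{n(1-s)}\le m^{n(1-s)}$. Fix $s<1$ so close to $1$ that $m^{L(1-s)}\le\theta^{-s}$. Then
\begin{equation}\label{alpha}
\alpha_j\le(1+Lj)\,\theta^{-sj}.
\end{equation}

We next pass from the norm of the product to its action on a given vector. Write $\bb=\bb'+\bb''$, where $\bb'$ restricts the two paths to a finite list and restricts $V,V'$ to $\{|V|\le A,\ d\mm_2/dV\le A\}$. By Lemma~\ref{smooth} and dominated convergence, we can take the list and $A$ so large that $\int\|Q\|^sd\bb''\le1/2$. We claim that
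\begin{equation}\label{average}
\sup_{\|e\|=\|w\|=1}\int|\langle e,Qw\rangle|^{-s}\,d\bb'<\infty .
\end{equation}
For fixed $U,U'$, the expression $\langle e,Qw\rangle$ is a polynomial that is affine in each of $V$ and $V'$. The span of the vectors $M(V')w$, $V'\in\R$, contains $(1,0)$. So does the span of the vectors $M(V)^{\mathsf T}U^{\mathsf T}e$, $V\in\R$. If the polynomial vanished identically, we would thus have $U'_{11}=0$. But for a given path and bushes, $U'_{11}$ is a rational function of $E$ with rational coefficients. As $E\to\infty$, it is asymptotic to $\prod(Ed_{\bar u})$, the product being over the steps of the path. It is therefore nonzero at transcendental $E$. By compactness, the largest coefficient of the polynomial is bounded away from zero in modulus, uniformly in $e$ and $w$. Now (\ref{average}) follows from two applications of
\[
\int_{-A}^A|aV+b|^{-s}dV\le C\max(|a|,|b|)^{-s}.
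\]

For $P,S\in SL_2(\R)$ and a unit vector $w$, there are unit vectors $e,w'$ such that, for all $Q$,
\[
\|PQSw\|\ge\|P\|\,|\langle e,Qw'\rangle|\,\|S\|^{-1}.
\]
Decompose $\bb^{\otimes j}$ according to the last block drawn from $\bb'$, and apply this inequality at that block. By (\ref{alpha}) and (\ref{average}),
\[
\int\|Q_1\cdots Q_jw\|^{-s}d\bb^{\otimes j}\le2^{-j}+C\sum_{i=1}^j\alpha_{i-1}2^{-(j-i)}\le C'(1+Lj)\,\theta^{-sj}.
\]
By (\ref{many}) and subadditivity of $x\mapsto x^s$, it follows that
\[
\Es\Big(\theta^{2j}\sum_{u\in\Pi'_{2j}}\frac{\|\Psi_u\|}{\|\Psi_o\|}\Big)^s\le C'(1+Lj)\,\theta^{sj}.
\]
The right-hand side is summable, which proves (\ref{l1}).
\end{proof}

It remains to construct decaying solutions. This no longer involves the Green functions of infinite trees.

\section{Graphs without leaves}\label{leafless}

\subsection{A damped oscillator}

The computation in this subsection applies to both (L) and (P). On a bush, (\ref{eigen}) is solved by $f(w)=g_wf(\bar w)$. At a surviving vertex $v$, the equation then reads
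\begin{equation}\label{reduced}
\sum_{\substack{u:\ \bar u=v\\ u\text{ survives}}}f(u)=\big(E(K_v+1)-\sigma_v\big)f(v)-f(\bar v),\qquad\sigma_v=\sum_w(g_w-E),
\end{equation}
where $w$ runs over the roots of the bushes at $v$. The simplest way to satisfy it is to give all surviving children the same value. We call this the {\it even continuation}.

Let $\omega=\sqrt{1-E^2}$. Describe the data $(a,b)=(f(\bar v),f(v))$ by the position $b$ and the momentum
\[
\rho=(Eb-a)/\omega .
\]
The even continuation gives $b'=Eb+(\omega\rho-\sigma_vb)/K_v$ and $\rho'=(Eb'-b)/\omega$. In matrix form,
\begin{equation}\label{oscillator}
\begin{pmatrix}b'\\\rho'\end{pmatrix}=R\begin{pmatrix}1&0\\0&1/K_v\end{pmatrix}\begin{pmatrix}1&0\\-\sigma_v/\omega&1\end{pmatrix}\begin{pmatrix}b\\\rho\end{pmatrix},\qquad R=\begin{pmatrix}E&\omega\\-\omega&E\end{pmatrix}.
\end{equation}
The rotation $R$ is the same at all vertices. Branching damps the momentum. Only the shear produced by the bushes can increase $b^2+\rho^2$.

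\subsection{Decay along all branches}

In case (L) there are no bushes, and we use the even continuation everywhere. Let $N_u$ be the matrix that takes $(b,\rho)$ from $o$ to $u$. Its norm does not increase along a branch.

For $u\in\Pi_2$, the product $N_u$ contains two damping factors with $K\ge2$, separated by $R^\ell$ for some $\ell\ge1$. Such a factor preserves the length of a vector only if the vector lies on the $b$-axis. Since $E$ is transcendental, $R^\ell$ does not preserve this axis. Hence $\|N_u\|<1$.

As $\EE|\Pi_2|<\infty$, dominated convergence gives an exponent $t$ with $\EE\sum_{u\in\Pi_2}\|N_u\|^t\le1/4$. The branching property then gives
\[
\EE\sum_{u\in\Pi_{2j}}\|N_u\|^t\le4^{-j}.
\]
By Markov's inequality and the Borel-Cantelli lemma, almost surely $\max_{u\in\Pi_{2j}}\|N_u\|\le2^{-j/t}$ for all large $j$. The even continuation of any initial data is thus $\theta$-decaying, with $\theta=2^{-1/(2t)}$. Proposition~\ref{criterion} proves (\ref{goal}), and hence Theorem~\ref{main}(a), in case (L).

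\section{\ER graphs}\label{poisson}

In case (P), a bush with an eigenvalue close to $E$ produces an arbitrarily large shear in (\ref{oscillator}). The solution has to be made small before it reaches such an obstacle, with the other branches compensating. Near $E=1$, the damping available to pay for this is only of order $\omega^2$, and $c_0$ must not depend on $\omega$. Throughout this section, constants are absolute.

\subsection{Crossing one segment}

We measure data by the norm $|F|=(b^2+\rho^2/2)^{1/2}$ and put
\[
\theta=1-\omega^2/16 .
\]
Let $n_v$ be the number of vertices in the segment of $v$ other than $v^*$. Thus $n_v=0$ means that $v$ is a fork without bushes. The next lemma shows that the cost of a segment is of order $\omega^2$, although each shear is of order $\omega$.

\begin{lemma}\label{segment}
Let $F'$ be the data at a successor of $v$ obtained from $F_v=F$ by even continuation. There is a constant $C_1\ge9$ with the following properties.
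\begin{itemize}
\item[(i)] If $n_v=0$, then $|F'|\le\theta^2|F|$.
\item[(ii)] If $C_1\omega^2n_v^2<1$, the segment is tame and $|F'|\le\theta(1+C_1\omega^2n_v^2)|F|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $K=K_v\ge2$, equation (\ref{oscillator}) gives $|F'|^2=b^2+\rho^2/K^2-\rho'^2/2$. Hence $|F|^2-|F'|^2\ge\rho^2/4+\rho'^2/2$. Since $\omega b=E\rho/K-\rho'$, we also have $\omega^2|F|^2\le\rho^2+2\rho'^2$. Therefore $|F'|^2\le(1-\omega^2/4)|F|^2\le\theta^4|F|^2$.

(ii) By (i), we may assume that $n=n_v\ge1$. We also have $\omega n\le1/3$. Put $\varepsilon=1-E\le\omega^2$. A finite planted tree with $t\le n$ vertices has degree sum $\tau=2t-1$. We claim that its Green function satisfies
\[
0<g-1\le\frac{\varepsilon\tau}{1-\varepsilon\tau t}\le4\varepsilon t .
\]
Indeed, $1/g=1-x$ with $x=\varepsilon d+\sum_i(g_i-1)$, where $d$ is the degree of the root and $i$ runs over its children. By induction, $0<x\le\varepsilon\tau/(1-\varepsilon\tau(t-1))$. Then $1/(g-1)=1/x-1\ge1/(\varepsilon\tau)-t>0$, as claimed.

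It follows that the numbers $\sigma_w$ along the path are nonnegative and have sum at most $5\omega^2n<1$. The steps of the path have $V=2E-\sigma_w$, so the segment is tame.

Consider the product of the factors in (\ref{oscillator}) up to and including the shear at $v^*$. It contains at most $n$ rotations and no nontrivial damping factor. Let $Y=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. In entrywise absolute value, a rotation is bounded by $I+\omega Y$ and a shear by $I+(\sigma_w/\omega)Y$. The product is thus bounded by $e^{\beta Y}$, where $\beta=6\omega n\le2$. Its output $(\tilde b,\tilde\rho)$ satisfies
\[
|\tilde b|\le|b|\cosh\beta+|\rho|\sinh\beta,\qquad|\tilde\rho|\le|b|\sinh\beta+|\rho|\cosh\beta .
\]
The damping and rotation at $v^*$ give
\[
|F'|^2\le\tilde b^2+\tilde\rho^2/4\le b^2+\rho^2/4+C\beta|b\rho|+C\beta^2|F|^2\le(1+C'\beta^2)|F|^2,
\]
where we used $C\beta|b\rho|\le\rho^2/4+C^2\beta^2b^2$. Since $1/\theta\le1+\omega^2n^2$, the claim follows for $C_1$ large enough.
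\end{proof}

\subsection{Steering around obstacles}

We keep track of all data that can be continued for $j$ levels with the required decay. For every surviving $v$, put $B_v^0=[-3,3]\times[-1,1]$, in the coordinates $(a,b)$. If the segment of $v$ is not tame, put $B_v^{j+1}=\{0\}$. Otherwise, let $B_v^{j+1}$ consist of those $F\in B_v^0$ for which (\ref{eigen}) can be solved at all vertices of the segment with
\[
F_v=F,\qquad F_u\in\theta B_u^j\quad\text{for every successor }u .
\]
These sets depend only on $T_v$. They are compact, convex, symmetric and decreasing in $j$. By compactness, any data in $\bigcap_jB_v^j$ can be continued so that $F_u\in\theta\bigcap_jB_u^j$ for all successors. Iterating, and continuing zero data by zero, we see that every $F\in\bigcap_jB_o^j$ starts a $\theta$-decaying solution.

The ball $\{|F|\le1\}$ lies in $B_v^0$. At stage $j$, let $h_v$ be the largest $h\in[0,1]$ with $\{|F|\le h\}\subset B_v^j$, and define the {\it defect} $\delta_v=1-h_v$. Call $v$ {\it flexible} if $(3,0)\in B_v^j$. A flexible vertex can take the value zero whatever admissible value its parent has. Call $v$ {\it good} if it is flexible and $\delta_v\le1/2$.

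\begin{lemma}\label{rules}
Consider $v$ at stage $j+1$ and its successors $u$ at stage $j$. Let $\bar\delta$ be the arithmetic mean of the $\delta_u$.
\begin{itemize}
\item[(i)] We always have $\delta_v\le\max_u\delta_u+C_1\omega^2n_v^2$.
\item[(ii)] If $n_v=0$ and all successors are flexible, then $\delta_v\le2\,(4\bar\delta-\omega^2/16)_+$.
\item[(iii)] If $n_v=0$ and at least ten successors are good, then $v$ is flexible.
\end{itemize}
\end{lemma}

\begin{proof}
(i) There is nothing to prove if $C_1\omega^2n_v^2\ge1$. Otherwise, Lemma~\ref{segment}(ii) gives $h_v\ge\min_uh_u/(1+C_1\omega^2n_v^2)$.

(ii) We may assume $\bar\delta<1/4$. Let $\gamma$ be the mean of the $h_u^2$, so that $1\ge\gamma\ge1-2\bar\delta>0$. Given $F=(a,b)$, let $F'=(b,b')$ be its even continuation. Instead of $b'$, give $u$ the value $t_ub'$, where $t_u=h_u^2/\gamma$. These weights have mean one, so (\ref{reduced}) still holds. The new data are
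\[
F_u=t_uF'+(1-t_u)(b,0).
\]
The convex symmetric set $B_u^j$ contains $(3,0)$ and the ball of radius $h_u$. Hence $F_u\in\ell_uB_u^j$ with
\[
\ell_u=\frac{h_u}{\gamma}|F'|+\frac{|1-t_u|\,|b|}3 .
\]
We use $|F'|\le\theta^2|F|$, $|b|\le|F|$, $1/3\le\theta^2/2$ and $|1-t_u|\le(1-\gamma+2\delta_u)/\gamma$. This gives
\[
\ell_u\le\frac{\theta^2|F|}{\gamma}\Big(h_u+\delta_u+\frac{1-\gamma}2\Big)=\theta^2|F|\,\frac{3-\gamma}{2\gamma}\le\frac{\theta^2|F|}{\gamma^2}.
\]
Thus $h_v\ge\min(1,\gamma^2/\theta)$. Since $\gamma^2\ge1-4\bar\delta$, we obtain $\delta_v\le\theta^{-1}(4\bar\delta-\omega^2/16)_+$.

(iii) Write $(0,b)=(Eb,b)-(Eb,0)$ and note that $|(Eb,b)|=|b|$. For a good successor, $(0,b)$ therefore lies in $\frac73|b|\,B_u^j$. Starting from $F=(3,0)$, give ten good successors the value $-3/10$ and all the others the value zero. This solves (\ref{reduced}), and $\frac73\cdot\frac3{10}<\theta$.
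\end{proof}

\subsection{The large $c$ estimate}

Rule (ii) averages the defects, and the damping then removes their mean. Only fluctuations are passed on, and these are small at large $c$.

Under $\Ps$, let $K$ be the number of successors of $o$ and put $n=n_o$. The variables $n$ and $K$ are independent, and given them, the subtrees at the successors are independent with law $\Ps$. The law of $K$ is Poisson with mean $c(1-q)$, conditioned to be at least two. For large $c$,
\begin{equation}\label{Kn}
\Es K\le2c,\qquad\Es K^2\le2c^2,\qquad\Es K^{-1}\le2/c,\qquad\Es n^4\le e^{-c/2}.
\end{equation}
For the last bound, note that the segment is dominated by a branching process whose offspring number is the sum of independent Bernoulli and Poisson variables, each of mean $cq$. The Chernoff bound then gives $\Ps(n\ge i)\le(2e\,cq)^i$.

At stage $j$, define
\[
\Delta_j=\Es\delta_o^2,\qquad\xi_j=\Ps(o\text{ is not flexible}),\qquad\Delta_j'=\Es[\delta_o^2;\ o\text{ is not flexible}].
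\]
We prove by induction that, for $c\ge c_0$ and all regular $E$,
\begin{equation}\label{induction}
\Delta_j\le\omega^4/c,\qquad\xi_j\le c^{-4},\qquad\Delta_j'\le\omega^4c^{-4}.
\end{equation}
All three quantities vanish at $j=0$. Assume (\ref{induction}) at stage $j$. Each successor is then good with probability at least $1-c^{-4}-4/c\ge1/2$.

Let $\mathcal E$ be the event that fewer than ten successors are good. By size-biasing the Poisson law, the expected number of successors for which fewer than ten of the {\it other} successors are good is at most
\[
2c\ \mathbb P\big(\mathrm{Poisson}(c(1-q)/2)<10\big)\le e^{-c/4}.
\]
Hence $\Ps(\mathcal E)\le e^{-c/4}$ and $\Es[\sum_u\delta_u^2;\,\mathcal E]\le e^{-c/4}\Delta_j$. Rule (i) gives
\begin{equation}\label{crude}
\delta_o^2\le2\sum_u\delta_u^2+2C_1^2\omega^4n^4 .
\end{equation}
By rule (iii), the root is flexible outside $\mathcal E\cup\{n\ge1\}$. Therefore
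\[
\xi_{j+1}\le e^{-c/4}+e^{-c/2},\qquad\Delta'_{j+1}\le2\big(e^{-c/4}+2c\,e^{-c/2}\big)\Delta_j+2C_1^2\omega^4e^{-c/2}.
\]
For large $c$, these give the last two bounds in (\ref{induction}).

Let $\langle\delta\rangle$ be the expected defect at stage $j$. For large $c$, we have $4\langle\delta\rangle\le4\omega^2/\sqrt c\le\omega^2/16$. Whenever rule (ii) applies, it thus gives $\delta_o\le8|\bar\delta-\langle\delta\rangle|$. The variance of $\bar\delta$ given $K$ is at most $\Delta_j/K$. If rule (ii) does not apply, then $n\ge1$ or some successor is not flexible, and we use (\ref{crude}). Altogether,
\[
\Delta_{j+1}\le64\,\Delta_j\Es K^{-1}+2\big(e^{-c/2}\Delta_j+\Delta_j'\big)\Es K+2\,\xi_j\Delta_j\Es K^2+2C_1^2\omega^4e^{-c/2}\le\frac{C\omega^4}{c^2}.
\]
This closes the induction for an absolute constant $c_0$.

The defect of the root is nondecreasing in $j$. By (\ref{induction}) and Markov's inequality, it stays at most $1/2$ at all stages with probability at least $1-4/c$. On this event, $F=(E/2,1/2)$ belongs to every $B_o^j$, so it starts a $\theta$-decaying solution. Proposition~\ref{criterion} proves (\ref{goal}), and hence Theorem~\ref{main}(a), in case (P).

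\section{Singular spectrum and finite graphs}\label{singular}

It is still conceivable that localized states coexist with the extended ones, at random energies whose distribution has a density. We now exclude this, treating (P) and (L) together.

\subsection{Two preliminary estimates}

\begin{lemma}\label{negative}
For every regular $E$, there is $\alpha>0$ with $\Es(\Im g_o(E))^{-\alpha}<\infty$.
\end{lemma}

\begin{proof}
For $u\in\Pi_1$, let $Q_u$ be the product of the transfer matrices from $o$ to $u$, which are now complex. By (\ref{current}), $y_o\ge y_u/\|Q_u\|^2$. Since $\mm_1$ has mass $\pi_1<1$, we can choose $\beta\in(0,1/2)$ with $\int\|M\|^{2\beta}d\mm_1<1$. Then (\ref{moment}) and (\ref{many}) give $\Es\sum_{u\in\Pi_1}\|Q_u\|^{2\beta}<\infty$.

Put $\Theta(t)=\Ps(y_o<t)$. The set $\Pi_1$ has at least two elements, with independent subtrees, so
\[
\Theta(t^2)\le Ct^\beta+\Theta(t)^2 .
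\]
For large $C'$, the function $\tilde\Theta(t)=\Theta(t)+C't^{\beta/2}$ then satisfies $\tilde\Theta(t^2)\le\tilde\Theta(t)^2$. By (\ref{goal}), $\tilde\Theta(t_0)<1$ for some $t_0\in(0,1)$. Iteration and monotonicity show that $\Theta(t)$ is bounded by a positive power of $t$ near zero. Finally, $\Im g_o\ge y_o$.
\end{proof}

The second estimate is a cyclicity argument in the spirit of \cite{JL}. Independence of the branches takes the place of spectral averaging.

\begin{lemma}\label{cyclic}
There is a nonrandom Lebesgue null set $\ZZ_0$ such that, almost surely, for every Lebesgue null Borel set $S$ disjoint from $\ZZ_0$, the restrictions of the measures $\mu_v$, $v\in\TT$, to $S$ are mutually equivalent.
\end{lemma}

\begin{proof}
Let $\tau$ be the spectral measure of $\HH_o$ at $\ee_o$ for the planted tree. Let $\ZZ_0$ be a null set carrying the singular part of $\EE\tau$. Denote the neighbors of the root of $\TT$ by $u_1,\dots,u_d$, and the corresponding independent copies of $\tau$ by $\tau_i$. The singular part of $\tau_i$ is carried by the null set $S_i=\{E:\Im g_{u_i}(E-i\eta)\to\infty\}$. Conditioning on the $i$-th branch shows that almost surely
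\begin{equation}\label{mutual}
\tau_l(S_i\setminus\ZZ_0)=0\qquad\text{for }l\ne i .
\end{equation}

Let $S$ be a null set disjoint from $\ZZ_0$ with $\mu_o(S)=0$, and let $\mathcal K$ be the range of $\mathbf 1_S(\HH)$. This space is orthogonal to $\ee_o$ and to $\chi=\HH\ee_o=\sum_ic_i\ee_{u_i}$, where $c_i>0$. On $\mathcal K$, the operator $\HH$ therefore agrees with $\HH'=\bigoplus_i\HH_{u_i}$. So $\mathcal K$ reduces $\HH'$, and $\mathbf 1_S(\HH')$ is the identity on it. By (\ref{mutual}), $\mathbf 1_{S\cap S_i}(\HH')\chi=c_i\mathbf 1_S(\HH')\ee_{u_i}$. For $\phi\in\mathcal K$, we get
\[
c_i\langle\phi,\ee_{u_i}\rangle=\langle\phi,\mathbf 1_{S\cap S_i}(\HH')\chi\rangle=\langle\mathbf 1_{S\cap S_i}(\HH')\phi,\chi\rangle=0 .
\]
Hence $\mu_{u_i}(S)=0$. By unimodularity, (\ref{mutual}) holds almost surely for the branches at every vertex. The implication thus passes along every edge in both directions, and $\TT$ is connected.
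\end{proof}

\subsection{Confining the singular spectrum}

The exponent in Lemma~\ref{negative} may be very small. Lemma~\ref{cyclic} lets us compensate by using many independent subtrees at once.

By Lemma~\ref{negative} and symmetry, the sets
\[
\GG_j=\{E\in[-r,r]:\ \Es(\Im g_o(E))^{-1/j}\le j\},\qquad j=1,2,\dots,
\]
cover almost all of $[-r,r]$. For fixed $j$, call a dyadic interval $J$ {\it dense} if $|J\cap\GG_j|\ge|J|/2$. Let $\GG_{j,l}$ be the set of $E$ such that all dyadic intervals containing $E$ of length at most $2^{-l}$ are dense. By the Lebesgue density theorem, the sets $\GG_{j,l}$ also cover almost all of $[-r,r]$. Define $\ZZ$ as the union of the uncovered remainder, $\ZZ_0$ and the real algebraic numbers. The algebraic numbers take care of the event that $\TT$ is finite.

For a dense interval $J$ with center $E_J$, put $z_J=E_J-i|J|$. The Poisson representation shows that $\Im g_o(z_J)$ is at least $1/(4\pi)$ times the average of $\Im g_o(E)$ over $J\cap\GG_j$. By Jensen's inequality,
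\begin{equation}\label{jensen}
\Es(\Im g_o(z_J))^{-1/j}\le4\pi j .
\end{equation}

Fix $j$ and $l$. If $\TT$ is infinite, then almost surely some generation contains at least $2j$ surviving vertices. Fix a generation, and condition on the tree up to that generation and on which of its members survive. Suppose that $u_1,\dots,u_{2j}$ survive, and let $w_i$ be their parents. The trees $T_{u_i}$ are independent with law $\Ps$. The Schur complement formula at $w_i$ gives $|\langle\ee_{w_i},(z-\HH)^{-1}\ee_{w_i}\rangle|\le d_{w_i}/\Im g_{u_i}(z)$, and so
\[
\mu_{w_i}(J)\le\frac{2d_{w_i}|J|}{\Im g_{u_i}(z_J)} .
\]
Let $\mu_{\min}$ be the largest measure on $\GG_{j,l}$ dominated by all the $\mu_{w_i}$. We have $\mu_{\min}(J)^2\le\prod_i\mu_{w_i}(J)^{1/j}$. Independence and (\ref{jensen}) give $\EE\mu_{\min}(J)^2\le C|J|^2$ for dense $J$, where the expectation is conditional. Dyadic intervals of length at most $2^{-l}$ that are not dense have $\mu_{\min}(J)=0$. Therefore
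\[
\sup_{k\ge l}\ \EE\sum_{|J|=2^{-k}}\frac{\mu_{\min}(J)^2}{|J|}<\infty .
\]
By Fatou's lemma, almost surely a subsequence of the dyadic approximations to $\mu_{\min}$ is bounded in $L^2$. So $\mu_{\min}$ is absolutely continuous.

Suppose that $\mu_v(S)>0$ for some vertex $v$ and some null set $S\subset\GG_{j,l}\setminus\ZZ_0$. By Lemma~\ref{cyclic}, the restrictions of the $\mu_{w_i}$ to $S$ are nonzero and mutually equivalent. Then $\mu_{\min}(S)>0$, which is impossible. There are only countably many choices of $j$, $l$ and the conditioning. This proves Theorem~\ref{main}(b).

\subsection{Eigenvectors of finite graphs}\label{finite}

We return to the variable $\lambda$ and prove Corollary~\ref{cor}. By Theorem~\ref{main}(b), the expectation of the singular part of $\mu_o$ is carried by $\ZZ$. Hence $p_{\mathcal L}=\EE\,[d\mu_o^{\rm ac}/d\lambda]$, which is positive almost everywhere on $\Sigma$ by part (a).

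The moments of a spectral measure are local functions of the graph. The spectral measure of $G_N$ at a uniform vertex therefore converges in law to $\mu_o$. In particular, the mean eigenvalue distribution converges weakly to $\EE\mu_o$.

Take a compact set $S\subset J\setminus\ZZ$, and let $S_t\subset J$ be its closed $t$-neighborhood for small $t$. Let $\mathcal A_t$ be the set of probability measures on $[0,2]$ with an atom of mass at least $\epsilon^2$ in $S_t$. These sets are weakly closed and decrease to $\mathcal A_0$ as $t\downarrow0$. By Theorem~\ref{main}(b), $\mathbb P(\mu_o\in\mathcal A_0)=0$.

If $\lambda_k\in S_t$ and $|\phi_k(x)|>\epsilon$, the spectral measure at $x$ belongs to $\mathcal A_t$. Each vertex $x$ can play this role for at most $\epsilon^{-2}$ eigenvectors. By the portmanteau theorem, the lower limit in the corollary is thus at least
\[
\EE\mu_o(S)-\epsilon^{-2}\,\mathbb P(\mu_o\in\mathcal A_t).
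\]
Let $t\downarrow0$ and take the supremum over $S$. The result is $\EE\mu_o(J\setminus\ZZ)=\int_Jp_{\mathcal L}\,d\lambda$, as required.

\section{Outlook}

Under (P) or (L), we have shown that extended states fill the spectrum of the normalized Laplacian and account for its whole absolutely continuous eigenvalue density. The feature of this operator that drives the proof is (\ref{oscillator}), in which the degrees affect the damping but not the frequency. For the ordinary Laplacian, the even continuation does not have this form, so the argument does not conflict with the localized tails reported in \cite{Kuhn,MNB}.

Several questions remain open. We have not estimated $c_0$. The results of \cite{BO} for adjacency operators suggest that bushes do produce localization for $c$ close to $1$, even though the 2-core remains delocalized. It would be interesting to find the mean degree at which the last localized window closes.

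We have also not shown that $\ZZ$ can be taken countable, so singular continuous spectrum on a nonrandom null set is not excluded. Finally, Corollary~\ref{cor} gives no rate at which the eigenvector entries tend to zero. A rate would require estimates beyond local convergence.

\end{document}
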